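# Oscillating Protection Levels Can Trap a Stochastic Approximation Method for Seat Allocation on a Single Flight Leg

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the stochastic approximation method of Kunnumkal and Topaloglu (2007), which learns the optimal protection levels on a single flight leg from samples of discrete demands. We show that its convergence guarantee cannot be strengthened to a polynomial rate that is uniform in the capacity. Fix five or more fare classes and a nonincreasing set of class weights. Let each step size be the weight of its class times a deterministic nonincreasing sequence, with no step able to exceed the capacity. For every large capacity $c$, we construct three problems with fare ratio $O(\log c)$. For any such sequence and any integer starting point, on one of these problems and with probability at least 0.99, each of the first $c\ln c$ iterates loses a small but fixed fraction of the optimal revenue. The cause is a trap created by the oscillations of the method itself. The bound is tight on these problems up to a factor of order $\log^2c$, and counting seats in blocks reduces the number of iterations to a power of $\log c$. We also show that the version of the method without rounding can converge to suboptimal protection levels when the step sizes of different fare classes decay at different rates.

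## 1 Introduction

A basic problem in revenue management is to divide the $c$ seats on a flight leg among $n$ fare classes that book in increasing order of their fares $r_1\le\dots\le r_n$. The optimal policy has one protection level for each fare class, and each protection level maximizes a concave function. Kunnumkal and Topaloglu (2007) learn these levels from demand samples. They approximate the subgradients of the concave functions by substituting the current estimates, rounded to integers, into the dynamic program. They prove that the resulting policy is optimal after finitely many iterations with probability one (w.p.1), but they give no rate.

There is a natural candidate for the rate. With two fare classes, the method is projected subgradient ascent on a concave function, and suitable step sizes give an average expected loss of $O(r_nc/\sqrt T)$ over $T$ iterations. The number of iterations needed for a given loss per seat then does not depend on $c$. With more fare classes, errors in the later protection levels bias the step directions of the earlier ones. Since these errors shrink with the step sizes, one might expect a similar bound with a worse constant or exponent.

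In this paper, we show that no such bound holds with five or more fare classes. We consider step sizes $w_j\gamma^k$ for fare class $j$ at iteration $k$. The weights $w_1\ge\dots\ge w_n$ are fixed, the sequence $\{\gamma^k\}$ is deterministic and nonincreasing, and $w_1\gamma^1r_n\le c$. This family includes constant step sizes, the usual power laws and the rule in the experiments of Kunnumkal and Topaloglu (2007). For every member of the family, the worst-case loss after $T$ iterations is $\Omega(r_nc/\log T)$, even if the sequence and the starting point are tuned to the capacity, the fares and $T$.

Our example works as follows. The fourth protection level moves in a sawtooth near a kink of its objective function. The third and second levels follow the sawtooth, out of phase with each other. Their joint motion reverses the average step direction of the first level in a narrow region far from its optimal value. Smaller steps narrow this region, but they slow the first level in the same proportion, so crossing it becomes no easier. The trap persists until the sawtooth is only a bounded number of seats high. By then, the steps are too small to cover the remaining distance quickly.

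Three further results show that rounding governs this behavior. First, steps well below one seat give an iteration bound that is nearly linear in $c$ for every problem. Second, rounding demands and protection levels to blocks of seats removes the dependence on $c$. Third, without rounding, convergence can fail under the usual step size conditions. This contradicts the assertion in Section 6.1 of Kunnumkal and Topaloglu (2007) that their convergence result carries over to fractional protection levels.

Section 2 discusses other related work. Section 3 formulates the problem. Section 4 describes the method and states the lower bound, which Section 5 proves. Section 6 contains the results on rounding.

## 2 Review of Other Related Literature

The structure of the optimal policy goes back to Littlewood (1972) and Brumelle and McGill (1993). Van Ryzin and McGill (2000) build a stochastic approximation method on the optimality conditions of the latter paper. The closest rate result is by Huh and Rusmevichientong (2014). They control the bias in gradients of this kind and obtain an $O(1/\sqrt T)$ average loss for a class of sequential problems that includes capacity allocation with continuous demands. We are not aware of an earlier lower bound for the method studied here.

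Other methods estimate the demand distributions. Guo et al. (2021) give general sample complexity bounds for product distributions. Agarwal et al. (2024) obtain regret of order $\sqrt{T\log T}$ for the single leg problem with censored demands, with a factor polynomial in $n$ and $c$. Our lower bound concerns a particular method, and it holds with uncensored demands.

Li (2026) and Li and Hu (2026) construct nonsmooth functions on which stochastic subgradient methods converge to critical points that are not local minimizers. In our example, each protection level has a concave objective function, and the first level is held where its objective function has a strictly negative slope.

We borrow several ideas. The passage to a continuous-time limit follows Kushner and Clark (1978) and Benaïm, Hofbauer and Sorin (2005). The observation that two oscillations out of phase can produce net motion is familiar from Purcell (1977). Recursion (1) below is an optimal stopping recursion, analogous to the one that Ekström and Janson (2016) use for the inverse first-passage problem. Coarsening the demands is a standard device; see Han et al. (2026) for a recent use in inventory control.

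## 3 Problem Formulation

Fare class 1 arrives first and fare class $n$ arrives last. The fares satisfy $0<r_1\le\dots\le r_n$, and the demands $D_1,\dots,D_n$ are independent nonnegative integers. If $y$ seats remain when fare class $j$ arrives, then the policy with protection levels $\hat y=(\hat y_1,\dots,\hat y_n)$ sells $\min\{[y-\hat y_j]^+,D_j\}$ seats. We write $R(\hat y)$ for its expected revenue and $R^*$ for the optimal expected revenue.

Let $V_j(y)$ be the optimal expected revenue from fare classes $j,\dots,n$ with $y$ seats, and let $f_j(y)=V_{j+1}(y)-r_jy$. Then $V_{n+1}=0$ and
$$V_j(y)=r_jy+\mathbb E\Big\{\max_{[y-D_j]^+\le y'\le y}f_j(y')\Big\}.$$
It is standard that $f_j$ is concave and that its maximizers over $[0,c]$ are optimal protection levels; see Section 3 of Kunnumkal and Topaloglu (2007). We define
$$m_{n+1}(y)=r_n\mathbf 1(y\le0),\qquad m_j(y)=\mathbb E\big\{\min\{r_j,m_{j+1}(y-D_j)\}\big\}.\tag{1}$$
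These functions are nonincreasing. They satisfy $m_j(y)=m_j(\lceil y\rceil)$ and $\min\{r_j,m_{j+1}\}\le m_j\le r_j$.

**Lemma 1** *For every integer $y\ge1$, we have $V_j(y)-V_j(y-1)=\max_{i\ge j}m_i(y)$.*

**Proof** Let $u_j(y)$ be the left side, with $u_j(y)=r_n$ for $y\le0$. The concavity of $f_j$ gives
$$u_j(y)=\max\big\{u_{j+1}(y),\ \mathbb E\min\{r_j,u_{j+1}(y-D_j)\}\big\}.$$
If $\min\{r_j,u_{j+1}\}=\min\{r_j,m_{j+1}\}$, then $u_j=\max\{u_{j+1},m_j\}$, and so $\min\{r_j,u_j\}=m_j$. Since $r_{j-1}\le r_j$ and $u_{n+1}=m_{n+1}$, the result follows by backward induction. □

## 4 Stochastic Approximation Method

Let $\mathcal O(\cdot)$ round to a nearest integer with a fixed rule for ties. The method starts from integers $c\ge y_1^1\ge\dots\ge y_n^1=0$. At iteration $k$, it draws fresh demands $D_1^k,\dots,D_n^k$. With $\rho_{n+1}^k=0$, it defines
$$\rho_j^k(y)=\begin{cases}r_j&\text{if }y-D_j^k\le\mathcal O(y_j^k)\\ \rho_{j+1}^k(y-D_j^k)&\text{otherwise}\end{cases}\tag{2}$$
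for $y\ge\mathcal O(y_j^k)$. The step direction is $s_j^k=\rho_{j+1}^k(y_j^k)-r_j$. With $y_{n+1}^{k+1}=0$, the update for $j=n,\dots,1$ is
$$y_j^{k+1}=\max\big\{\min\{[y_j^k+\alpha_j^ks_j^k]^+,c\},\ \mathcal O(y_{j+1}^{k+1})\big\}.\tag{3}$$
This is Algorithm 1 of Kunnumkal and Topaloglu (2007). Their recursion has a third case for $y<\mathcal O(y_j^k)$, which is never reached because the iterates are nested. We always have $y_n^k=0$. We write $\mathcal F^k$ for the history before iteration $k$ and $R^k=R(\mathcal O(y_1^k),\dots,\mathcal O(y_n^k))$.

Our main result is the following.

**Proposition 2** *Fix $n\ge5$ and $w_1\ge\dots\ge w_n>0$. There exists $\varepsilon>0$ such that, for all integers $c\ge K\ge1/\varepsilon$, there are fares with $r_n/r_1\le K/\varepsilon$ and three sets of demand distributions with $R^*\ge r_1c$ that have the following property.*

*Let $\alpha_j^k=w_j\gamma^k$, where $\{\gamma^k\}$ is any deterministic, positive and nonincreasing sequence with $w_1\gamma^1r_n\le c$. Take any nested integer starting point. Then, under one of the three sets of distributions, with probability at least $0.99$,*
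$$R^k\le(1-\varepsilon)R^*\qquad\text{for all }k\le\varepsilon\min\{Kc,\ e^{\varepsilon K}\}.$$

**Corollary 3** *Under the assumptions of Proposition 2, the following statements hold.*

*(a) For large $c$, problems with fare ratio $O(\log c)$ force each of the first $c\ln c$ iterates to lose at least $\varepsilon R^*$, with probability at least $0.99$.*

*(b) For large $T$, problems with capacity $c=T$ force each of the first $T$ iterates to lose $\Omega(r_nc/\log T)$, with probability at least $0.99$.*

**Proof** For (a), take $K=\lceil2\varepsilon^{-1}\ln c\rceil$. For (b), take $K=\lceil\varepsilon^{-1}\ln(T/\varepsilon)\rceil$ and note that $\varepsilon R^*\ge\varepsilon^2r_nc/K$. □

## 5 Proof of the Lower Bound

It is enough to consider $n=5$. For larger $n$, we give the first $n-5$ fare classes zero demand and the lowest fare. They then affect neither the revenue nor the last five protection levels. We scale the weights so that $w_4=1$ and write $W=w_1$.

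### 5.1 The Problem Instances

Let $N=\lceil1100W\rceil$, $\ell_0=c$ and $\ell_i=\lfloor\ell_{i-1}/(N+5)\rfloor$. The three instances correspond to $\ell\in\{\ell_1,\ell_2,\ell_3\}$. Let $\delta=\lfloor\ell/(10^4W)\rfloor$ and $h=100\delta$, so that $h\le\ell/(100W)$. For large $c$, we have $c\le\Lambda h$, where $\Lambda$ depends only on $W$.

We use four more constants, chosen in the order $\eta,p,\sigma,\varepsilon$. Lemma 9 supplies $\eta$. Each of the others is sufficiently small given $W$ and the preceding constants. In particular, we take $p\le0.004/W$ and $\sigma\le\eta$. Since $c\ge1/\varepsilon$, we may assume that $h\ge1/\sigma$.

| Class | Fare | Demand |
|---|---|---|
| 1 | $(50.5+102p)/w_2$ | $c$ |
| 2 | $101/w_2$ | $2\ell+\delta$ with probability $1/2$, $\ \ell+\delta$ with probability $p$, otherwise $0$ |
| 3 | $150/w_3$ | $N\ell$ or $(N+1)\ell$, each with probability $w_3/(2w_2)$, otherwise $0$ |
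| 4 | $200$ | $\ell$ or $2\ell$, each with probability $1/(2w_3)$, otherwise $0$ |
| 5 | $200(K+1)$ | $1$ |

We work with the shifted protection levels
$$x^k=y_1^k-(N+3)\ell-\delta,\qquad b^k=y_2^k-(N+2)\ell,\qquad a^k=y_3^k-\ell,\qquad z^k=y_4^k.$$
The symbols $\bar b^k,\bar a^k,\bar z^k$ denote the same shifts of the rounded levels. We will see that the optimal value of $x$ is at most $1-\delta$, whereas the trap keeps $x$ positive.

Let $T=\lfloor\varepsilon\min\{Kc,e^{\varepsilon K}\}\rfloor$. We call $t(k,k')=\sum_{i=k}^{k'-1}\gamma^i$ the *time* between iterations $k$ and $k'$. We set $H^k=200K\gamma^k\le c$ and $\hat H^k=\min\{H^k,h\}\ge H^k/\Lambda$. Since $K\ge1/\varepsilon$, we have
$$200W\gamma^k=WH^k/K\le\sigma\hat H^k.\tag{4}$$

### 5.2 Preliminaries

The sequence $\{z^k\}$ is deterministic and does not depend on $\ell$. If $z^k\le1$, then $z^{k+1}=\min\{z^k+H^k,c\}$, and we call iteration $k$ a *jump*. Otherwise, $z^{k+1}=[z^k-200\gamma^k]^+$.

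Fare class $j\le3$ has a *spike* at iteration $k$ if $\rho_{j+1}^k(y_j^k)=r_5$. This requires
$$y_j^k-D_{j+1}^k-\dots-D_4^k\in(\bar z^k,1],$$
so spikes occur only at jumps. Let $\tilde s_j^k$ be the step direction with the value $r_5$ in (2) replaced by zero. The step $\alpha_j^ks_j^k$ equals $w_j\gamma^k\tilde s_j^k$, except that a spike increases it by at most $2WH^k$. We call $g_j^k=w_j\mathbb E\{\tilde s_j^k\mid\mathcal F^k\}$ the *drift*.

To describe the drifts, we define $\varphi(v,a,z)$ by the following table.

| | $v\le z$ | $v>z$ |
|---|---|---|
| $v\le a$ | $24$ | $-26$ |
| $v>a$ | $49$ | $-51$ |

**Lemma 4** *At every iteration, the following statements hold.*

*(a) We have $g_3\ge50$ if $a\le\bar z$, $\ g_3\ge-50$ if $a\le\ell$, and $g_3\le-50$ if $a>\bar z$.*

*(b) We have $g_2\ge24$ if $b\le\bar z$, $\ g_2\ge-51$ if $b\le\ell$, and $g_2\le-51$ if $b>\max\{\bar a,\bar z\}$.*

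*(c) If $x\le\ell$, then $g_1\ge-102pW$. If also $x+\delta\le\bar z$ or $\mathcal O(y_2)\le N\ell$, then $g_1\ge10$. If $y_1\le(N+2)\ell$, then $g_1\ge50$.*

*(d) If $x,b,a,z\in[0,\ell/2]$, then*
$$g_3=100\,\mathbf 1(a\le\bar z)-50,\qquad g_2=\varphi(b,\bar a,\bar z),\qquad g_1\ge\frac{w_1}{w_2}\,p\,(\psi-1),$$
*where $\psi=\mathbf 1(x>\bar b)\,\varphi(x,\bar a,\bar z)$.*

**Proof** Define
$$A(y)=100\,\mathbf 1(y\le2\ell+\bar z)+100\,\mathbf 1(y\le\ell+\bar z)+200(w_3-1)\mathbf 1(y\le\bar z).$$
Let $\hat A(y)=150$ for $y\le\mathcal O(y_3)$, and $\hat A(y)=A(y)$ otherwise. Define
$$B(y)=\tfrac12\hat A(y-N\ell)+\tfrac12\hat A(y-(N+1)\ell)+(w_2/w_3-1)\hat A(y).\tag{5}$$
Let $\hat B(y)=101$ for $y\le\mathcal O(y_2)$, and $\hat B(y)=B(y)$ otherwise. Taking expectations in (2) gives $g_3=A(y_3)-150$, $g_2=B(y_2)-101$ and
$$g_1=\frac{w_1}{w_2}\Big[\tfrac12\hat B((N+1)\ell+x)+p\hat B((N+2)\ell+x)+(\tfrac12-p)\hat B(y_1)-50.5-102p\Big].$$

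Part (a) is immediate. By (5), we have $B(y)\ge125$ for $y\le(N+2)\ell+\bar z$, and $B(y)\ge50$ for $y\le(N+3)\ell+\bar z$. If $b>\max\{\bar a,\bar z\}$, then only the second term of $B(y_2)$ can be nonzero, and it is at most 50. This proves (b).

For (c), the first term in the brackets is at least 50.5 when $x\le\ell$. If $x+\delta\le\bar z$, then $\hat B(y_1)\ge50$. If instead $x+\delta>\bar z$ and $\mathcal O(y_2)\le N\ell$, then the first term is at least 62.5. If $y_1\le(N+2)\ell$, then all three values of $\hat B$ are at least 101.

Under the assumption of (d), equation (5) gives $B((N+2)\ell+v)=101+\varphi(v,\bar a,\bar z)$ for $v\in[0,\ell/2]$. Substituting this into the three drifts proves (d). □

We use the Azuma–Hoeffding inequality (Hoeffding 1963) in the following form. If each term of a sum of martingale differences lies in a predictable interval of length $d_i$, then the sum exceeds $\lambda>0$ with probability at most $\exp(-2\lambda^2/\sum d_i^2)$.

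Consider the event that
$$\Big|\sum_{i=k}^{k'-1}\gamma^i(w_j\tilde s_j^i-g_j^i)\Big|\le\sigma\big(\hat H^k+t(k,k')\big)\quad\text{for all }j\le3\text{ and }k<k'\le T.$$
Here $d_i=200W\gamma^i$ and $\sum_i(\gamma^i)^2\le\gamma^kt(k,k')$. Since $(\hat H+t)^2\ge4\hat Ht$, this event fails with probability at most $3T^2\exp(-\sigma^2K/(25\Lambda W^2))\le3\varepsilon^2$. **For the rest of the proof, we work on this event and consider only iterations up to $T$.**

Let $e(k,k')=3\sigma(\hat H^k+t(k,k'))$. By (3), if $y_j^i<c$ for $k<i\le k'$, then
$$y_j^{k'}\ge y_j^k+\sum_{i=k}^{k'-1}\gamma^ig_j^i-e(k,k').\tag{6}$$
If $y_j^i>\mathcal O(y_{j+1}^i)$ for $k<i\le k'$, then
$$y_j^{k'}\le y_j^k+\sum_{i=k}^{k'-1}\gamma^ig_j^i+e(k,k')+2W\sum_{\text{spikes }i\in[k,k')}H^i.\tag{7}$$
By (4), both inequalities remain valid if the first drift $g_j^k$ is replaced by any number in $[-200,200]$. We can therefore apply them from the last iteration at which a protection level was on the other side of a threshold.

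For example, apply (6) from the last iteration in $[k,k']$ with $x>\ell$, or from $k$ if there is none. Lemma 4(c) gives
$$x^{k'}\ge\min\{x^k,\ell\}-102pW\,t(k,k')-e(k,k').\tag{8}$$
Thus, the first protection level can only fall slowly.

Let $T'$ be the last iteration $k\le T$ with $H^k\ge1/\sigma$, or zero if there is none. We have $1\le\sigma\hat H^k$ for $k\le T'$. The next lemma bounds the time for which the sawtooth is low.

**Lemma 5** *For $\nu\in(0,0.9]$ and $k<k'\le T'$, we have*
$$\sum_{i=k}^{k'-1}\gamma^i\,\mathbf 1(\bar z^i<\nu\hat H^i)\le(\nu+0.01)\big(t(k,k')+\hat H^k/200\big).$$

**Proof** Cut the iterations into runs by starting a new run after each jump. Within a run, $z$ falls at speed 200. Allowing for rounding and for the last two iterations of the run, the time counted in the first run is at most $(\nu+3\sigma)\hat H^k/200$.

A run that follows a jump at iteration $q$ starts with $z\ge\hat H^q$. Its counted time is at most $(\nu+3\sigma)\hat H^q/200$. Any counted time is preceded by uncounted time of at least $(1-\nu-\sigma)\hat H^q/200$. Hence, at most a fraction $\nu+3\sigma$ of such a run is counted. □

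### 5.3 The Periodic Motion

The next lemma describes the oscillations in continuous time. By Lemma 4(d), the first protection level is pushed upwards when the average of $\psi$ exceeds one.

**Lemma 6** *Let $z(t)=200(1-t+\lfloor t\rfloor)$. Let $a$ and $b$ be bounded Lipschitz functions on $\mathbb R$ with $|a'|\le50$ and $-51\le b'\le49$ almost everywhere. At noninteger times, assume that $a'=100\,\mathbf 1(a\le z)-50$ whenever $a\ne z$, and that $b'=\varphi(b,a,z)$ whenever $b\notin\{a,z\}$. Then $a$ and $b$ have period one, and*
$$\int_0^1\mathbf 1(78>b(t))\,\varphi(78,a(t),z(t))\,dt=1.44.$$

**Proof** We call an interval between consecutive integers a cycle, and write $\tau\in[0,1]$ for the time within it. Both $a-z$ and $b-z$ are strictly increasing within a cycle.

Over one cycle, a starting value $a_0\in[-50,200]$ is mapped to $0.6a_0+30$. Any other starting value moves 50 units towards 75. The only bounded two-sided orbit of this map is the constant 75. Therefore, in every cycle,
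$$a=\min\{75+50\tau,\ 125-50\tau\}.$$

We have $(b-a)'\le-1$ almost everywhere on $\{b>a\}$. If $b>a$ at some time, then $b-a$ grows without bound backwards in time. Hence, $b\le a$ everywhere.

Consider a cycle that starts with $b=b_0\le75$. For $\tau\in(0,1/2]$, we have $b\le75+49\tau<a$, and for $\tau>1/2$, we have $z<a$. Thus, $b$ rises at speed 24 until it meets $z$ at $\tau=(200-b_0)/224\ge125/224$, or until the cycle ends. It then falls at speed 26 until it meets $a$, or until the cycle ends. If $a$ and $b$ meet, then they remain equal for the rest of the cycle, because $(a-b)'\le-24$ on $\{b<a\}$ when $\tau>1/2$.

If they do not meet, then $b$ gains at least $50\cdot125/224-26>1$ over the cycle. Since $b$ is bounded, they meet in arbitrarily early cycles, and these cycles end with $b=75$. From $b_0=75$, they meet at $\tau=(50/24)(99/224)<0.93$. Consequently, every cycle starts with $b=75$.

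It follows that $b<78$ exactly when $\tau<0.125$ or $\tau>0.94$. The integrand equals 49 on $(0,0.06)$, 24 on $(0.06,0.125)$ and $-51$ on $(0.94,1)$. The integral is $2.94+1.56-3.06=1.44$. □

### 5.4 Entering the Trap

Let $Y$ be the value of $H^k$ at the first jump, or zero if there is no jump. The three intervals $(\ell_i,(N+5)\ell_i)$ are disjoint. We choose $\ell$ so that $(\ell,(N+5)\ell)$ contains neither $Y$ nor $y_1^1$. This is the only way in which the instance depends on the step sizes and the starting point.

We define three stopping times, which may be infinite:

- $k_0$ is the first iteration with $x^k\ge\ell/2$.
- $k_1$ is the first iteration $k\ge k_0$ with $H^k<h$.
- $k_2$ is the first iteration with $t(k_1,k)\ge3Wc$.

To measure the size of the oscillations when the step sizes fall abruptly, we let
$$G^{k_1}=h,\qquad G^{k+1}=\max\{H^{k+1},\ G^k-\gamma^k/W\}.$$
This sequence is nonincreasing. It satisfies $H^k\le G^k\le h$ and $G^{k'}\ge G^k-t(k,k')/W$.

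The next two lemmas are proved in the appendix. The first shows that the second protection level remains far too low until the first one has overshot. The second shows that the other levels settle while the first is still above the trap.

**Lemma 7** *We have $\mathcal O(y_2^k)\le N\ell$ for all $k<k_0$.*

**Lemma 8** *We have $x^k\ge h/2$ for $k_0\le k\le\min\{k_2,T'\}$. Moreover, outside an event of probability at most $2^{-9}$,*
$$z^k\le2G^k,\qquad1<a^k\le10WG^k,\qquad1<b^k\le10WG^k\qquad\text{for }k_2\le k\le T'.\tag{9}$$

From now on, we also assume (9). Since $10WG^k\le\ell/10$, fare classes 2 and 3 have no spikes between iterations $k_2$ and $T'$, and their projections in (3) are inactive.

### 5.5 Remaining in the Trap

We divide the iterations from $k_2$ onwards into blocks. A block that starts at $k$ ends at the first $k'$ with $t(k,k')\ge G^k/\eta$, and the next block starts at $k'$.

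**Lemma 9** *There exists $\eta\in(0,1/(100W))$, depending only on $W$, with the following property. Suppose that $\sigma\le\eta$, and consider a block from $k$ to $k'\le T'$ with $G=G^k$. If $G^{k'}>(1-\eta)G$ and $|x^i-0.39G|\le\eta G$ throughout the block, then*
$$\sum_{i=k}^{k'-1}\gamma^i\psi^i\ge1.2\,t(k,k').$$

**Proof** Otherwise, there is a sequence of such blocks with $\eta\to0$ and $\sigma\le\eta$ that violate the conclusion. All data other than $W$, including $p$, may vary along this sequence.

Unrolling the definition of $G^{k'}$ shows that some $q\in(k,k']$ satisfies $H^q-t(q,k')/W>(1-\eta)G$. Therefore, $t(q,k')\le G$ and $(1-\eta)G<H^i\le G$ for $k\le i\le q$.

Measure both seats and time in units of $G/200$, so that the block has length at least $200/\eta$. Regard $\psi$ as a step function of time, and note that $|\psi|\le51$. For small $\eta$, there is a window of unit length, at distance at least $\eta^{-1/2}$ from both ends of the block, over which $\psi$ integrates to at most 1.3. Place the time origin at the start of this window.

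Interpolate $a$ and $b$ linearly. By (9), they are uniformly bounded, and they are Lipschitz with modulus $200W$. Along a subsequence, they converge locally uniformly to functions on $\mathbb R$.

In the new units, the step lengths and rounding errors vanish, by (4) and $1\le\sigma G$. On bounded time intervals, the heights of the jumps tend to 200 and their spacings tend to one. Along a further subsequence, $\bar z$ therefore converges to a time shift of the sawtooth in Lemma 6, locally uniformly away from its jumps.

The errors in (6) and (7) also vanish on bounded intervals. By Lemma 4(d), the limits satisfy $|a'|\le50$ and $-51\le b'\le49$. Near a time without a jump at which the limits satisfy $a\ne z$, the drift $g_3$ is eventually constant and equal to $100\,\mathbf 1(a\le z)-50$. Likewise, $g_2$ is eventually equal to $\varphi(b,a,z)$ near such a time at which $b\notin\{a,z\}$. Thus, Lemma 6 applies to the limits.

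Finally, $x$ tends to 78, and the limits $a,b,z$ equal 78 only at isolated times. By bounded convergence, the integral of $\psi$ over the window tends to 1.44. This is a contradiction. □

**Lemma 10** *We have $x^k\ge-\delta/2$ for $k_0\le k\le T$.*

**Proof** We first show by induction that $x^k\ge0.39G^k$ at the start of every block up to iteration $T'$. Lemma 8 gives this at $k_2$.

Consider a block that starts at $k$ with $x^k\ge0.39G$, where $G=G^k$. Its duration is at most $2G/\eta$. For small $p$ and $\sigma$, inequality (8) gives
$$x^{i'}\ge\min\{x^i,\ell\}-\eta G/3\qquad\text{for }i\le i'\text{ in the block}.\tag{10}$$
In particular, $x\ge(0.39-\eta/3)G$ throughout the block. If the block ends at $k'\le T'$, then we consider three cases.

**Case 1.** Assume that $G^{k'}\le(1-\eta)G$. Then $x^{k'}\ge(0.39-\eta/3)G\ge0.39G^{k'}$.

**Case 2.** Assume that $x^i>(0.39+\eta)G$ for some $i$ in the block. Then $x^{k'}\ge0.39G\ge0.39G^{k'}$ by (10).

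**Case 3.** Assume that neither case holds. Then Lemma 9 applies. By Lemma 4(d), inequality (6) and $G\le t(k,k')$, we obtain
$$x^{k'}\ge x^k+(0.2p-6\sigma)\,t(k,k')\ge x^k\ge0.39G^{k'}.$$

This completes the induction. Together with Lemma 8, it gives $x^k\ge\hat H^k/4$ for $k_0\le k\le T'$.

One iteration lowers $x$ by at most $200W\gamma^k$. By (4), we have $x\ge0$ at iteration $\max\{k_0,T'+1\}$. From that iteration onwards, each step lowers $x$ by at most $W/(\sigma K)$. The total decrease up to iteration $T$ is at most $\varepsilon cW/\sigma\le\delta/2$. □

### 5.6 Proof of Proposition 2

The events assumed above hold with probability at least $1-3\varepsilon^2-2^{-9}\ge0.99$. It remains to bound the loss.

By (1), we have $w_3m_4(y)\ge200$ for $y\le\ell$, and $w_3m_4(y)\ge100$ for $y\le2\ell$. Hence, for $y\le(N+2)\ell$, we have $w_2m_3(y)\ge125$ and $w_2m_2(y)=101$. For $y>(N+3)\ell+1$, we have $m_3(y)=m_4(y)=m_5(y)=0$ and $w_2m_2(y)\le101(1/2+p)$. Lemma 1 gives the following slopes.

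- On $[0,(N+2)\ell]$, the slope of $f_1$ is at least $50/W$ and that of $f_2$ is at least $24/W$.
- Above $(N+3)\ell+1$, the slope of $f_1$ is at most $-p/W$.

Fix $k\le T$ and write $\hat y_j=\mathcal O(y_j^k)$. Since $D_1=c$, we have $R^*=r_1c+\max f_1\ge r_1c$ and $R^k\le r_1c+f_1(\hat y_1)$. We consider three cases.

**Case 1.** Assume that $x^k\ge-\delta/2$. The loss is at least $p(\delta/2-2)/W\ge p\delta/(4W)$.

**Case 2.** Assume that $\hat y_1\le(N+1)\ell$. The loss is at least $50\ell/W$.

**Case 3.** Assume that neither case holds. Lemmas 10 and 7 give $k<k_0$ and $\hat y_2\le N\ell$. We also have $(N+1)\ell<\hat y_1\le(N+3)\ell+\delta$. With probability $1/2$, the policy leaves $\max\{\hat y_2,\hat y_1-2\ell-\delta\}$ seats after fare class 2. It could instead leave $\min\{\hat y_1,(N+2)\ell\}$ seats, which is at least $\ell$ more. By the slope of $f_2$, the loss is at least $12\ell/W$.

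Since $\delta\ge c/(100\Lambda)$ and $R^*\le200c+r_5\le600c$, the loss is at least $\varepsilon R^*$ in every case. Finally, $r_5/r_1\le8WK\le K/\varepsilon$. □

## 6 The Role of Rounding

### 6.1 Using Steps Smaller Than a Seat

When the oscillations are smaller than half a seat, rounding hides them from the earlier fare classes. This yields the following bound for arbitrary problems in the model of Section 3.

**Proposition 11** *Let $\theta\in(0,1)$, $T\ge1$ and $\lambda=\ln(200nT^2)$. Use the step sizes $\alpha_j^k=\theta/(2n^2r_n\lambda)$. With probability at least $0.99$, we have*
$$R^k\ge R^*-\theta r_nc\qquad\text{whenever }n\lceil4n^4c\lambda/\theta^2\rceil<k\le T.$$

**Proof** Scale the fares so that $r_n=1$. Let $\kappa=\theta/n^2$ and $\alpha=\kappa/(2\lambda)<1/8$. Let $L_j$ be the largest $y\in\{0,\dots,c\}$ with $m_{j+1}(y)\ge r_j+\kappa$, or zero if there is none. Let $U_j$ be the largest such $y$ with $m_{j+1}(y)\ge r_j-(n-j)\kappa$. We have $L_n=U_n=0$. Since $m_{j+1}\ge\min\{r_{j+1},m_{j+2}\}$, we also have $U_j\ge U_{j+1}$. Call fare class $j$ *settled* if $\mathcal O(y_j^k)\in[L_j,U_j]$.

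**Part 1.** Comparing (1) and (2), backward induction gives $\mathbb E\{\rho_j^k(y)\mid\mathcal F^k\}\ge m_j(y)$. We claim that if fare classes $j,\dots,n$ are settled, then
$$\mathbb E\{\rho_j^k(y)\mid\mathcal F^k\}\le m_j(y)+(n-j)\kappa\qquad\text{for }\mathcal O(y_j^k)\le y\le c.$$
Equality holds for $j=n$. For $j<n$, condition on $y'=y-D_j^k$. If $y'\le\mathcal O(y_j^k)\le U_j$, then the value is $r_j\le\min\{r_j,m_{j+1}(y')\}+(n-j)\kappa$. Otherwise, $y'>L_j$, so that $m_{j+1}(y')\le\min\{r_j,m_{j+1}(y')\}+\kappa$. The induction hypothesis then gives the same bound, which proves the claim.

Suppose that the fare classes after $j$ are settled. The conditional mean of $s_j^k$ is then at most $-\kappa$ when $y_j^k>U_j$, and at least $\kappa$ when $y_j^k<L_j$.

**Part 2.** Consider the sums of $\alpha(s_j^i-\mathbb E\{s_j^i\mid\mathcal F^i\})$ over $q$ consecutive iterations before $T$. Each such sum exceeds $1/8+\kappa\alpha q/2$ in absolute value with probability at most $2e^{-\lambda}$. With probability at least 0.99, none of them does.

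Assume that the fare classes after $j$ are settled from iteration $k'$ onwards, and let $k\ge k'+\lceil2c/(\alpha\kappa)\rceil$. The projections cannot raise $y_j$ above $U_j$, because $U_j\ge U_{j+1}$. If $y_j>U_j$ throughout $[k',k]$, then $y_j^k\le1/8$. Otherwise, summing from the last iteration with $y_j\le U_j$ gives $y_j^k\le U_j+\alpha+1/8$. Thus, $y_j^k<U_j+1/2$.

The symmetric argument gives $y_j^k>L_j-1/2$. By induction, all fare classes are settled in the stated range of iterations.

**Part 3.** Let $\hat y_j=\mathcal O(y_j^k)$. By Lemma 1, the slope of $f_j$ is at least $-n\kappa$ below $\hat y_j$. If $\hat y_j<y\le c$, then nesting gives $y>L_i$ for all $i\ge j$. Hence,
$$m_{i+1}(y)\le\min\{r_i,m_{i+1}(y)\}+\kappa\le m_i(y)+\kappa\qquad\text{for all }i\ge j.$$
The slope of $f_j$ is therefore at most $n\kappa$ above $\hat y_j$, and $\max f_j-f_j(\hat y_j)\le n\kappa c$.

The loss of the policy is the sum over $j$ of the expected shortfall in $f_j$ caused by its decision for fare class $j$. This decision and the optimal one are the projections of $\hat y_j$ and of a maximizer of $f_j$ onto the same interval. By concavity, each shortfall is at most $n\kappa c$. The total is at most $n^2\kappa c=\theta c$. □

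For the problems in Corollary 3(a), any fixed relative accuracy corresponds to $\theta$ of order $1/\log c$. With equal weights, $O(c\log^3c)$ iterations therefore suffice, and the lower bound is tight on these problems up to a factor of order $\log^2c$.

### 6.2 Counting Seats in Blocks

Rounding at a coarser scale removes the dependence on the capacity.

**Corollary 12** *Assume that $\beta=\lfloor\theta c/(n+1)\rfloor\ge1$. Run the method of Proposition 11 with capacity $\lfloor c/\beta\rfloor$ and demands $\lfloor D_j^k/\beta\rfloor$, and multiply the rounded protection levels by $\beta$. With probability at least $0.99$, the resulting policies lose at most $3\theta r_nc$ at all iterations up to $T$ after the first $O(n^6\lambda/\theta^3)$.*

**Proof** On every sample path, changing the capacity or one demand by one unit changes the revenue of a protection level policy by at most $r_n$. Rounding all of them down to multiples of $\beta$ therefore changes the revenue of every such policy by at most $\theta r_nc$.

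By Lemma 1, the optimal revenue of the rounded problem is $\beta$ times that of the problem given to the method. The latter problem has capacity at most $2(n+1)/\theta$, and Proposition 11 applies. □

On the problems in Corollary 3(a), this version needs only $O(\log^3c\,\log\log c)$ iterations for any fixed relative accuracy. These problems are therefore statistically easy.

### 6.3 Using Fractional Protection Levels

We now remove $\mathcal O(\cdot)$ from (2) and (3) and allow fractional starting points. The step sizes below satisfy the assumptions of Proposition 5 in Kunnumkal and Topaloglu (2007). Unlike those in Proposition 2, they decay at different rates for different fare classes.

**Proposition 13** *Let $n=3$, $c=101$ and $(r_1,r_2,r_3)=(7,10,20)$. Let $D_1=101$ and $D_3=1$, and let $D_2$ equal $0$ or $100$ with equal probabilities. There are a starting point and nonincreasing step sizes with $\sum_k\alpha_j^k=\infty$ and $\sum_k(\alpha_j^k)^2<\infty$ for which the method without rounding converges to $(101,1,0)$ with probability at least $0.99$. These levels earn $520$, whereas the unique optimal levels $(1,1,0)$ earn $720$.*

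**Proof** The revenues and optimal levels follow directly from Section 3.

Divide the iterations into epochs $i=i_0,i_0+1,\dots$, where $i_0$ is large and epoch $i$ has $27^i$ iterations. Let $\beta_i=9^{-i}$. In epoch $i$, use $\alpha_1=27^{-i}$ and $\alpha_2=\alpha_3=\beta_i/10$. Both summability conditions hold. Start from $(101,\,1+\beta_{i_0}/2,\,0)$.

The level $y_2$ rises by $\beta_i$ when $y_2\le1$, and falls by $\beta_i$ otherwise. Thus, $y_2-1$ is always an odd multiple of $\beta_i/2$. After at most four iterations of each epoch, it alternates between $\pm\beta_i/2$.

Let $x=y_1-101\le0$. As long as $x>-\beta_i/2$, the conditional mean of $s_1$ is $3$ when $y_2<1$, and $-2$ when $y_2>1$. Over any $q$ consecutive iterations of an epoch, these means then sum to at least $q/2-13$.

The corresponding sum of martingale differences is below $-q/4-3^i/100$ with probability at most $\exp(-3^i/20000)$. Epoch $i$ has at most $27^{2i}$ such stretches. For large $i_0$, no stretch in any epoch has such a deviation, with probability at least 0.99.

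On this event, and as long as $x>-\beta_i/2$, the steps $\alpha_1s_1$ sum to at least $-\beta_i/50$ over any stretch of epoch $i$. They sum to at least $1/5$ over a whole epoch.

Take an iteration in epoch $i$, and sum the steps since the last iteration with $x=0$. If this range contains a whole epoch, then the sum is positive. Otherwise, it is at least $-(\beta_{i-1}+\beta_i)/50=-\beta_i/5$. Since $x$ is at least this sum, induction gives $x\ge-\beta_i/5$ throughout epoch $i$. Hence, $y_1^k\to101$. □

## 7 Conclusions

We showed that the method of Kunnumkal and Topaloglu (2007) can need order $c\log c$ iterations to reach a fixed relative accuracy with five fare classes. This holds for every deterministic nonincreasing step size sequence with fixed nonincreasing class weights and steps bounded by the capacity. The bound is tight on our problems up to logarithmic factors, and counting seats in blocks avoids it.

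The constant $\varepsilon$ is small and comes from a compactness argument, so the result limits worst-case guarantees without predicting the behavior on typical flights. We leave open the cases of three and four fare classes. We also leave open step sizes that are adaptive or nonmonotone, and class weights that vary with the problem or the iteration.

## A Appendix: Proof of Lemma 7

If $y_1^1\ge(N+5)\ell$, then $k_0=1$ and there is nothing to prove. Otherwise, the choice of $\ell$ implies that all initial levels are at most $\ell$.

For $k<k_0$, nesting gives $\bar z^k\le y_1^k<(N+4)\ell$. If a jump occurs at an iteration $i$ with $i+1<k_0$, then $Y<(N+5)\ell$, and hence $Y\le\ell$. All such jumps therefore have $H^i\le\ell$, and $\bar z^k\le2\ell$ for $k<k_0$.

When $y_3>3\ell$, fare class 3 has drift at most $-50$ and no spikes. Applying (7) from the last iteration with $y_3\le3\ell$ gives $y_3^k\le3\ell+2W\ell+3\sigma h$. Thus, $\mathcal O(y_3^k)\le6W\ell$ for $k<k_0$. By (5), fare class 2 then has drift 49 and no spikes whenever $6W\ell<y_2\le N\ell$.

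Suppose that $k<k_0$ is the first iteration with $y_2^k>N\ell$. Applying (7) from the last iteration with $y_2\le6W\ell$ gives
$$N\ell\le8W\ell+(49+3\sigma)\,t(1,k)+3\sigma h.$$
For small $\sigma$, this implies $t(1,k)\ge(N-8W-1)\ell/49$.

By Lemma 4(c), the drift $g_1$ is at least 50 until $y_1$ first exceeds $(N+2)\ell$. It is at least 10 at all iterations before $k$. Apply (6) to the periods before and after this crossing, and use $y_1^k<(N+4)\ell$. For small $\sigma$, we obtain
$$t(1,k)\le\frac{(N+2)\ell+3\sigma h}{50-3\sigma}+\sigma h+\frac{2\ell+3\sigma h}{10-3\sigma}\le\frac{(N+13)\ell}{50}.$$
The two bounds on $t(1,k)$ imply $N\le400W+687$, which contradicts $N\ge1100W$. □

## B Appendix: Proof of Lemma 8

All iterations in this proof are at most $T'$.

**Part 1. The bound on $x$.** Let $k_0\le k\le k_1$, and let $i$ be the last iteration in $[k_0,k]$ with $x^i>0.59h$. Strictly between $i$ and $k$, we have $\hat H=h$ and $x+\delta\le0.6h$. Lemma 4(c) gives $g_1\ge10-11\cdot\mathbf 1(\bar z<0.6\hat H)$ there. By (6) and Lemma 5,
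$$x^k\ge0.59h+(10-6.71-3\sigma)\,t(i,k)-(6.71/200+3\sigma)h\ge0.55h.$$
We have $t(k_1,k_2)\le4Wc\le4W\Lambda h$. For small $p$ and $\sigma$, inequality (8) therefore gives $x^k\ge h/2$ for $k_1\le k\le k_2$.

**Part 2. The bound on $z$.** If $t(k_1,k)\ge c/2$, then there is a jump in $[k_1,k)$. Let $q$ be the last one. By (4),
$$z^k\le[1+H^q-200\,t(q+1,k)]^+\le[2G^q-200\,t(q,k)]^+\le2G^k.$$

**Part 3. The upper bounds on $a$ and $b$.** Start at the first iteration with $t(k_1,k)\ge c/2$. From then on, $a>3G$ implies $a>\bar z$, so that $g_3\le-50$ and (7) applies. In this region, a spike of fare class 3 requires a jump with $a\in(\ell,\ell+1]$. Call such an iteration *critical*.

At a critical iteration, a spike requires $D_4^k=2\ell$, which has conditional probability at most $1/2$. We exclude the event that the first ten critical iterations all have spikes. Its probability is at most $2^{-10}$.

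Consider the period until $a\le3G$ first holds. Suppose that a critical iteration $q$ in this period has no spike, and that $q'$ is the next critical iteration in the period. Then $t(q,q')\ge(H^q-1)/200$, and (7) gives
$$a^{q'}\le a^q-(50-3\sigma)(H^q-1)/200+3\sigma H^q<a^q-1.$$
This is impossible, since both values lie in $(\ell,\ell+1]$. The period therefore contains at most nine spikes, each adding at most $2Wh\le\ell/50$. By (7), it ends before $t(k_1,k)$ reaches $c$.

We claim that $a^k\le6WG^k$ after this period. Let $i\le k$ be the last iteration with $a^i\le3G^i$. By induction, $1<a<\ell$ strictly between $i$ and $k$, so there are no spikes there. Hence,
$$a^k\le(3+2W+3\sigma)G^i-49\,t(i,k)\le6WG^k.$$

We repeat this argument for $b$, starting when $t(k_1,k)\ge c$ and using the threshold $7WG$ in place of $3G$. Above this threshold, $b>\max\{\bar a,\bar z\}$ and $g_2\le-51$. A spike there again requires a jump, $b\in(\ell,\ell+1]$ and $D_4^k=2\ell$. After excluding another event of probability at most $2^{-10}$, we obtain $b^k\le10WG^k$ whenever $t(k_1,k)\ge2c$.

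**Part 4. The lower bounds on $a$ and $b$.** Let $v$ denote either $a$ or $b$, and let $k\ge k_2$. From $k_1$ onwards, we have $\hat H=H$. By Lemma 4(a) and (b), the drift of $v$ is at least $10-61\cdot\mathbf 1(\bar z<H/20)$ whenever $v\le H/20$.

Let $i$ be the last iteration in $[k_1,k]$ with $v^i>H^i/20$, or $k_1$ if there is none. By (6) and Lemma 5,
$$v^k\ge v^i+6\,t(i,k)-H^i/40.$$
In the first case, the right side is at least $H^i/40>1$. In the second case, it is at least $-c+18c-h>1$. □
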